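# A Short Proof of the Lookahead Comparisons for Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Later observations improve inference on a hidden state, but simulating the later states adds Monte Carlo error. Lin, Chen and Liu (2013) quantified both effects in seven propositions. We give short, self-contained proofs of all seven. Their variance comparisons follow from one cancellation: averaging over a simulated variable removes its trial density and integrates it out of the target. Treating the next observation as one more such variable gives their criterion for when further lookahead increases the mean squared error. The comparisons come out as identities, so the criterion is necessary as well as sufficient.

*Key words and phrases:* Sequential Monte Carlo, lookahead sampling, pilot lookahead, adaptive lookahead, martingale.

## 1. Introduction

Sequential Monte Carlo (SMC) represents the posterior of a dynamic system by weighted paths that grow as data arrive (Gordon, Salmond and Smith, 1993; Kong, Liu and Wong, 1994; Liu and Chen, 1998). When the system has long memory, much of the evidence about a state arrives after that state has been sampled. It is then natural to wait for a few more observations.

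Clapp and Godsill (1999) did so by fixed-lag smoothing, and Chen, Wang and Liu (2000) by summing over the future states. Wang, Chen and Guo (2002) and Zhang and Liu (2002) replaced that sum by a few simulated continuations, called pilots. Doucet, Briers and Sénécal (2006) redrew recent states in blocks. Lin, Chen and Liu (2013), hereafter LCL, compared these strategies. They showed that exact lookahead has the smallest variance and that $K$ pilots approach it at rate $1/K$. They also gave a condition under which one more pilot step is harmful.

The ideas we use have precedents. LCL's comparisons already rest on Rao–Blackwellization. Kong, Liu and Wong (1994) observed that importance weights form a martingale when the data are regarded as random. Snyder, Bengtsson and Morzfeld (2015) proved that the optimal proposal minimizes weight variance, and Naesseth, Lindsten and Schön (2015) developed proper weighting for nested samplers. Markovic-Voronov et al. (2026, Theorem 1) identified the exact lookahead weight as a conditional expectation and bounded the error due to rollouts. Patton and Timmermann (2012) compared forecasts across horizons through second moments, as we do for estimators.

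LCL label no result a theorem. We take their Proposition 7 as the main one, since it supports their adaptive method and has the longest proof. We know of no later proof of it. We also prove their other six propositions, keeping their numbering. There are two simplifications.

- One cancellation, Lemma 1, replaces the separate conditional-expectation calculations behind Propositions 2–5. The $1/K$ rate becomes the variance of an average.
- For Proposition 7, we write the error at a single horizon as a linear combination of the second moments of two martingales, and take its increment. This replaces LCL's chain of nested conditional variances.

The equalities in Propositions 5 and 7 can be extracted from LCL's calculations, so our contribution is the argument. For Proposition 6, included for completeness, the argument is essentially theirs.

Section 2 fixes the setting, and Section 3 treats the gain from future data. Section 4 compares strategies at a fixed horizon, and Section 5 compares horizons. Section 6 works out an example. The Appendix contains the proofs.

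## 2. Sequential Monte Carlo (SMC)

Let $\mathbf X_s=(X_0,\ldots,X_s)$ be the true states and $\mathbf y_s=(y_1,\ldots,y_s)$ the observations. They have joint densities with respect to a product measure, and integrals are sums for discrete variables. No Markov property is assumed. Simulated states are written in lower case.

Put $\pi_n(\mathbf x_s)=p(\mathbf x_s\mid\mathbf y_n)$, and write $E_n$ and $\operatorname{var}_n$ for operations conditional on $\mathbf y_n$. Fix $t\ge1$ and a horizon $n=t+\Delta$. For a square integrable $h$, set

$$H=h(\mathbf X_t),\qquad \mu_n=E_nH.$$

Section 4 needs only integrability of $h$. We make explicit the usual conventions of importance sampling.

1. Each incoming sample $(\mathbf x_{t-1},w)$ is *properly weighted*: $w\ge0$ and $E_n[wf(\mathbf x_{t-1})]=\int f\,\pi_{t-1}$ for every $\pi_{t-1}$-integrable $f$.
2. New states are drawn with fresh randomness, from trial densities that are positive wherever the target is.
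3. Given the observations up to the current horizon, the simulation is independent of the true states and of later observations.

Statements hold for almost all observations, and $0/0=0$. A null set for one posterior is almost surely null for every later posterior, by the tower property. Hence a trial density that covers $\pi_n$ also covers the corresponding marginal of $\pi_{n+1}$.

We use two elementary identities. First, suppose $z$ has density $q$ given a $\sigma$-field $\mathcal F$. If $f$ is an integrable function, determined by $\mathcal F$, that vanishes wherever $q$ does, then

$$E\Big[\frac{f(z)}{q(z)}\,\Big|\,\mathcal F\Big]=\int f(z)\,dz. \tag{1}$$

Second, if $Z'$ is integrable and $E(Z'\mid\mathcal F)=Z$, then

$$E Z'^2=EZ^2+E(Z'-Z)^2. \tag{2}$$

This is the expectation of $E(Z'^2\mid\mathcal F)=Z^2+\operatorname{var}(Z'\mid\mathcal F)$, and it holds in $[0,\infty]$. Since $EZ'=EZ$, it also gives $\operatorname{var}Z'=\operatorname{var}Z+E(Z'-Z)^2$.

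## 3. The Principle of Lookahead

Without simulation error, the loss from estimating $H$ at lag $\Delta$ is $\mathit{II}(\Delta)=E_t(H-\mu_{t+\Delta})^2$. Waiting cannot increase it.

**Proposition 1.** *For $0\le\Delta_1<\Delta_2$,*

$$\mathit{II}(\Delta_1)=\mathit{II}(\Delta_2)+E_t(\mu_{t+\Delta_2}-\mu_{t+\Delta_1})^2 .$$

## 4. Basic Lookahead Strategies

### 4.1 The weights and their conditional means

Consider one incoming sample, and put $v=w/\pi_{t-1}(\mathbf x_{t-1})$. Extend it by drawing $x_t,\ldots,x_n$ successively. Write $q_s=q_s(x_s\mid\mathbf x_{s-1})$ for the trial densities, which may depend on $\mathbf y_n$. LCL compare the weights

$$w^{(1)}=v\,\pi_n(\mathbf x_{t-1}),\qquad w^{(2)}=\frac{v\,\pi_n(\mathbf x_t)}{q_t},\qquad w^{(3)}=\frac{v\,\pi_n(\mathbf x_n)}{q_t\cdots q_n}.$$

The first belongs to exact lookahead sampling. The second uses an arbitrary trial density for $x_t$ but sums out the future exactly. The third belongs to lookahead weighting. With $\bar h(\mathbf x_{t-1})=\int h(\mathbf x_t)\pi_n(x_t\mid\mathbf x_{t-1})\,dx_t$, the corresponding estimates are

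$$Z_1=w^{(1)}\bar h(\mathbf x_{t-1}),\qquad Z_2=w^{(2)}h(\mathbf x_t),\qquad Z_3=w^{(3)}h(\mathbf x_t).$$

For pilot sampling, $x_t$ ranges over a finite set $\mathcal A$. For each $a\in\mathcal A$, draw $K$ independent continuations $\mathbf x_n^{a,k}$ of $(\mathbf x_{t-1},a)$ from a pilot density. Let $Q^{a,k}$ be the value of that density at the $k$th continuation. Define

$$U^a=\frac1K\sum_{k=1}^K\frac{\pi_n(\mathbf x_n^{a,k})}{\pi_{t-1}(\mathbf x_{t-1})\,Q^{a,k}},\qquad S_K=w\sum_aU^a\,h(\mathbf x_{t-1},a).$$

The algorithm selects $x_t=a$ with probability proportional to $U^a$ and assigns the weight $w^{\rm aux}=w\sum_aU^a$. If all the $U^a$ vanish, the selection is arbitrary. For $h\equiv1$, the variables $Z_1,Z_2,Z_3,S_K$ reduce to $w^{(1)},w^{(2)},w^{(3)},w^{\rm aux}$.

**Lemma 1.** *Let $\mathcal F=\sigma(\mathbf x_{t-1},w)$. Then*

$$E_n(Z_3\mid\mathcal F,x_t)=Z_2,\qquad E_n(Z_2\mid\mathcal F)=E_n(S_K\mid\mathcal F)=Z_1,\qquad E_nZ_1=\mu_n .$$

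### 4.2 Exact lookahead sampling

**Proposition 2.** *We have $\operatorname{var}_nZ_2=\operatorname{var}_nZ_1+E_n(Z_2-Z_1)^2$. In particular,*

$$\operatorname{var}_nw^{(2)}\ge\operatorname{var}_nw^{(1)},$$

$$\operatorname{var}_n[w^{(2)}h]\ge\operatorname{var}_n[w^{(1)}\bar h],\qquad \operatorname{var}_n[w^{(2)}\bar h]\ge\operatorname{var}_n[w^{(1)}\bar h].$$

**Proposition 3.** *We have $\operatorname{var}_nZ_3=\operatorname{var}_nZ_2+E_n(Z_3-Z_2)^2$. In particular,*

$$\operatorname{var}_nw^{(3)}\ge\operatorname{var}_nw^{(2)},\qquad \operatorname{var}_n[w^{(3)}h]\ge\operatorname{var}_n[w^{(2)}h].$$

### 4.3 Pilot lookahead sampling

A superscript $(j)$ now indexes $m$ incoming samples, each with its own pilots. Consistency requires some assumption on their dependence, because proper weighting alone allows $m$ copies of one sample. LCL leave this implicit. We cover both independent and interacting samples.

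**Proposition 4.** *The pair $(\mathbf x_t,w^{\rm aux})$ is properly weighted for $\pi_n(\mathbf x_t)$. As $m\to\infty$, the estimator $\sum_jS_K^{(j)}/\sum_jw^{{\rm aux}(j)}$ converges in probability to $\mu_n$ under either of the following conditions, read given $\mathbf y_n$.*

*(i) The incoming pairs are i.i.d.*

*(ii) All states take finitely many values and, in probability, $\max_jw^{(j)}/m\to0$ and $m^{-1}\sum_jw^{(j)}1\{\mathbf x_{t-1}^{(j)}=\mathbf x\}\to\pi_{t-1}(\mathbf x)$ for every $\mathbf x$.*

**Proposition 5.** *For every $K\ge1$,*

$$\operatorname{var}_nS_K=\operatorname{var}_nZ_1+\frac1K\,E_n(S_1-Z_1)^2 .$$

*Taking $h\equiv1$ gives the same comparison between $w^{\rm aux}$ and $w^{(1)}$.*

The excess variance is therefore nonnegative, and it is $O(1/K)$ whenever $\operatorname{var}_nS_1<\infty$. This finiteness is automatic if the states take finitely many values and $E_nw^2<\infty$. If it fails, $\operatorname{var}_nS_K$ is infinite for every $K$.

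### 4.4 Resampling with lookahead

Suppose $\mathbf x_t$ has trial density $r_t$ and weight $w_t=\pi_t/r_t$. As in LCL, model resampling with priority score $b$ as a draw from the density $\psi\propto r_tb$. A score is admissible if $\psi>0$ wherever $\pi_{t+T}(\mathbf x_t)>0$. Continue for $T$ steps with joint trial density $Q=q_{t+1}\cdots q_{t+T}$, and put

$$W=\frac{\pi_{t+T}(\mathbf x_{t+T})}{\psi(\mathbf x_t)\,Q},\qquad \eta(\mathbf x_t)=\int\Big[\frac{\pi_{t+T}(\mathbf x_{t+T})}{\pi_t(\mathbf x_t)\,Q}\Big]^2Q\;dx_{t+1}\cdots dx_{t+T}.$$

**Proposition 6.** *If $\int\pi_t\eta^{1/2}<\infty$, then $b\propto w_t\eta^{1/2}$ minimizes $\operatorname{var}_{t+T}W$ among admissible scores. Otherwise every admissible score gives infinite variance.*

Douc, Moulines and Olsson (2007) obtained related optimal scores for the auxiliary particle filter.

## 5. Adaptive Lookahead

Fix $K$ and write $S=S_K$. LCL treat $K=1$. When $y_{n+1}$ arrives, extend every pilot by one draw from a trial density $q_{n+1}$, which may use $y_{n+1}$. Let $S^*$ be the resulting value of $S_K$ at horizon $n+1$. The two estimators and their errors are

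$$\widehat h=\frac1m\sum_jS^{(j)},\qquad \widehat h^*=\frac1m\sum_jS^{*(j)},$$

$$R=E_n(\widehat h-H)^2,\qquad R^*=E_n(\widehat h^*-H)^2 .$$

As in LCL, these are plain averages, without self-normalization.

Let $\mathcal P$ be generated by one incoming pair and its pilots up to time $n$. When the incoming weight is a function of its path, this is the conditioning that LCL use. Define

$$V=E_n\operatorname{var}_n(S^*\mid\mathcal P),\qquad B=\operatorname{var}_n\mu_{n+1}<\infty .$$

Thus $V$ is the variation that the extra step adds to one sample, and $B$ measures the information in the extra observation.

**Proposition 7.** *If the incoming pairs are i.i.d. given $\mathbf y_n$, then, in $[0,\infty]$,*

$$R^*+\Big(1+\frac1m\Big)B=R+\frac Vm. \tag{3}$$

*Hence $V/m\ge(1+1/m)B$ implies $R^*\ge R$, and the converse holds when $R<\infty$.*

The forward implication is LCL's Proposition 7. When $B>0$ and $R<\infty$, the extra step strictly improves the estimator exactly when $m>V/B-1$.

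The same proof shows that, with arbitrary dependence among the properly weighted incoming pairs,

$$R^*+2B=R+E_n(\widehat h^*-\widehat h)^2. \tag{4}$$

## 6. Application

We compute the critical sample size in a two-state model. Let the earlier states be known, so that $w=1$, and let $X_t=\pm1$ with equal probability given $\mathbf y_t$. Suppose $X_{t+1}=X_t$ with probability $(1+\rho)/2$ and, independently, $y_{t+1}=X_{t+1}$ with probability $(1+\theta)/2$. Otherwise the sign is reversed. Here $0<\rho,\theta<1$.

Take $H=X_t$, $\Delta=0$ and $K=1$, and draw the pilots $x^+$ and $x^-$ from the state dynamics started at $+1$ and $-1$. Then

$$S=0,\qquad S^*=\tfrac12\theta\,y_{t+1}(x^+-x^-),\qquad \mu_{t+1}=\rho\theta\,y_{t+1}.$$

The pilots differ with probability $(1+\rho^2)/2$. Therefore $V=\theta^2(1+\rho^2)/2$ and $B=\rho^2\theta^2$, and (3) gives

$$R^*-R=\theta^2\Big(\frac{1-\rho^2}{2m}-\rho^2\Big).$$

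The threshold depends on the memory $\rho$ and not on the quality $\theta$ of the observation. For $\rho=0.1$, looking ahead hurts when $m\le49$ and helps when $m\ge50$.

## Appendix

**Proof of Proposition 1.** Apply (2) under $E_t$ to $Z'=H-\mu_{t+\Delta_1}$. Its conditional mean given $\mathbf y_{t+\Delta_2}$ is $\mu_{t+\Delta_2}-\mu_{t+\Delta_1}$. ∎

**Proof of Lemma 1.** Put $\varphi(\mathbf x_n)=h(\mathbf x_t)\pi_n(\mathbf x_n)$. For $s<n$, let $\varphi(\mathbf x_s)$ denote its integral over $x_{s+1},\ldots,x_n$. The definitions then read

$$Z_3=\frac{v\,\varphi(\mathbf x_n)}{q_t\cdots q_n},\quad Z_2=\frac{v\,\varphi(\mathbf x_t)}{q_t},\quad Z_1=v\,\varphi(\mathbf x_{t-1}),\quad S_K=\frac1K\sum_{k,a}\frac{v\,\varphi(\mathbf x_n^{a,k})}{Q^{a,k}}.$$

By (1), averaging over a block of draws deletes its density and integrates its coordinates out of $\varphi$. This takes $Z_3$ to $Z_2$, takes $Z_2$ to $Z_1$, and takes $S_K$ to $\sum_av\,\varphi(\mathbf x_{t-1},a)=Z_1$. Finally, proper weighting gives $E_nZ_1=\int\varphi(\mathbf x_{t-1})\,d\mathbf x_{t-1}=\mu_n$. Replacing $h$ by $|h|$ shows that all these variables are integrable. ∎

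**Proof of Propositions 2, 3 and 5.** The three identities are (2) applied to Lemma 1. For Proposition 5, note also that, given $\mathcal F$, the difference $S_K-Z_1$ is an average of $K$ independent centered copies of $S_1-Z_1$. Hence $E_n(S_K-Z_1)^2=E_n(S_1-Z_1)^2/K$. The listed inequalities follow on using the test functions $1$, $h$ and $\bar h$. ∎

**Proof of Proposition 4.** Averaging $w^{\rm aux}h(\mathbf x_t)$ over the selection of $x_t$ gives $S_K$, whose mean is $\mu_n$ by Lemma 1. This is proper weighting.

For consistency it suffices to show that $m^{-1}\sum_jS_K^{(j)}\to\mu_n$, since the case $h\equiv1$ handles the denominator. Under (i), this is the law of large numbers.

Under (ii), there are finitely many paths, so $|S_K^{(j)}|\le Cw^{(j)}$ for a constant $C$. Given the incoming samples, the average has mean $m^{-1}\sum_jZ_1^{(j)}$, which tends to $\sum_{\mathbf x}\varphi(\mathbf x)=\mu_n$. Its conditional variance is at most $C^2(\max_jw^{(j)}/m)(\sum_jw^{(j)}/m)$, which tends to zero. Chebyshev's inequality completes the proof. ∎

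**Proof of Proposition 6.** For every admissible score, $E_{t+T}W=1$ by (1). The Cauchy–Schwarz inequality gives

$$E_{t+T}W^2=\int\frac{\pi_t^2\eta}{\psi}\int\psi\ \ge\ \Big(\int\pi_t\eta^{1/2}\Big)^2 .$$

If the right side is finite, equality holds for $\psi\propto\pi_t\eta^{1/2}$, that is, for $b\propto w_t\eta^{1/2}$. This score is admissible because $\eta>0$ wherever $\pi_{t+T}(\mathbf x_t)>0$. ∎

**Proof of Proposition 7.** Given $\mathbf y_n$, the $S^{(j)}$ are i.i.d. with mean $\mu_n$ and are independent of $H$. Therefore

$$R=\operatorname{var}_nH+\frac{\operatorname{var}_nS}{m}=E_nH^2+\frac{E_nS^2}{m}-\Big(1+\frac1m\Big)\mu_n^2. \tag{5}$$

By convention 3, the incoming pairs remain i.i.d. and properly weighted given $\mathbf y_{n+1}$. So (5) also holds at horizon $n+1$. Taking $E_n$ of that version shows that $R^*$ is the right side of (5) with $E_nS^{*2}$ and $E_n\mu_{n+1}^2$ in place of $E_nS^2$ and $\mu_n^2$.

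The second replacement adds $B$ to $\mu_n^2$. The first adds $V$ to $E_nS^2$, by (2), provided that $E_n(S^*\mid\mathcal P)=S$. To check this, note that extending a pilot replaces its factor $\pi_n(\mathbf x_n)$ by

$$\frac{\pi_{n+1}(\mathbf x_{n+1})}{q_{n+1}}=\frac{p(\mathbf x_n,x_{n+1},y_{n+1}\mid\mathbf y_n)}{p(y_{n+1}\mid\mathbf y_n)\,q_{n+1}} .$$

The denominator on the right is the density of $(y_{n+1},x_{n+1})$ given $\mathbf y_n$ and $\mathcal P$. By (1), the conditional mean of the ratio is $\pi_n(\mathbf x_n)$, as required. Only finite quantities have been subtracted, so (3) holds in $[0,\infty]$. ∎

**Proof of (4).** Without independence between samples, $\widehat h$ still has mean $\mu_n$ and is independent of $H$ given $\mathbf y_n$. Thus $R=E_nH^2+E_n\widehat h^2-2\mu_n^2$, and likewise $R^*=E_nH^2+E_n\widehat h^{*2}-2E_n\mu_{n+1}^2$. Conditioning on all incoming pairs and all pilots up to time $n$, the preceding calculation shows that $\widehat h^*$ has conditional mean $\widehat h$. Now apply (2). ∎
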